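# Minimax Loss in the Inverse Portfolio Problem with Designed Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse portfolio problem recovers a deviation measure from an observed optimal portfolio, so that the measure can be reused in other markets. The *loss* of such reuse is the worst-case ratio of the true deviation achieved to the optimal one. This work bounds the minimax loss when the observed market can be designed freely. The investor is assumed to minimize exactly a mixed CVaR-deviation with levels in $[\tau,1-\tau]$, $\tau\le 1/4$, and the recovered measure belongs to the same class. Let $A=\operatorname{arccosh}(1/\tau-1)$ and $B=\operatorname{arccosh}(2/\tau-1)$. Every market with $n$ risky assets and convex constraints has loss at least $\cosh(A/n)$, and so does every adaptive sequence of markets with $n$ risky assets in total. For even $n$ and any $\epsilon>0$, a single arbitrage-free market with finitely many scenarios has loss at most $\cosh^2(B/n)+\epsilon$. For $n$ above a constant multiple of $\ln(1/\tau)$, the minimax excess loss thus has order $(\ln(1/\tau)/n)^2$, whereas for comonotone markets its order is $(\ln(1/\tau)/n)^{3/2}$. The most conservative solution of the inverse problem has worst-case loss at least $1+\frac12\ln(1/\tau-1)$, whatever risky portfolio is observed.

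**Key Words:** risk preferences, inverse optimization, deviation measure, conditional value-at-risk, optimal recovery.

## 1 Introduction

A model of risk preferences is useful to the extent that it predicts decisions that have not been observed. In mean-deviation analysis [16], the model is a deviation measure $\mathcal D$, and the decision is a solution of

$$\min_{X\in\mathcal V}\mathcal D(X)\quad\text{subject to}\quad EX\ge\pi, \tag{1}$$

where $\mathcal V$ is a convex set of portfolio returns and $\pi$ is a target. Kalinchenko et al. [7] calibrated mixtures of conditional value-at-risk (CVaR) deviations to market data. Grechuk and Zabarankin [5] proved that a bounded portfolio return that is optimal for some proper Schur convex deviation measure is also optimal for a mixed CVaR-deviation. They proposed to reuse the recovered measure with other assets and constraints and, when it is not unique, to take the most conservative one. They also showed [5, Proposition 5] that each mixed CVaR-deviation is identified by one portfolio in a suitable market. That market is infinite-dimensional, consists of comonotone returns, and is built from the very measure to be identified. This leaves open how much can be learned from $n$ assets chosen without knowing the investor.

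Later work extended the inverse problem to coherent and convex risk measures [6, 9] and examined nonuniqueness in forward and inverse problems [4]. The closest results on test design concern questionnaires. Cheng et al. [1] obtained a square-root rate, up to a logarithm and under regularity assumptions, for learning a spectral risk measure from binary questions. They also showed that one multiple-choice question can separate a finite list of candidates. Liu et al. [10] treated noisy binary answers and a finite list of distortion functions. These results do not bound the accuracy attainable with a given number of assets over an infinite-dimensional class.

This work provides such bounds for investors who minimize exactly a mixed CVaR-deviation with levels in $[\tau,1-\tau]$, where $0<\tau\le1/4$. Put

$$A=\operatorname{arccosh}(1/\tau-1),\qquad B=\operatorname{arccosh}(2/\tau-1),$$

so that $\ln(1/\tau)\le A\le\ln(2/\tau)$ and $A\le B\le A+1$. Let $R_n$ be the minimax loss over markets with $n$ risky assets and estimates from the same class. The main result is

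$$\cosh\frac An\;\le\;R_n\;\le\;\cosh^2\frac{B}{2\lfloor n/2\rfloor},\qquad n\ge2. \tag{2}$$

For small $\epsilon$, the number of assets needed for loss $1+\epsilon$ therefore lies between about $A/\sqrt{2\epsilon}$ and $B/\sqrt\epsilon$. The lower bound also holds for a sequence of markets adapted to the investor's earlier choices, whereas the upper bound uses one choice in one market. Two constructions of [5] fall short of this rate: comonotone markets need the order of $A\epsilon^{-2/3}$ assets, and the worst-case loss of the most conservative solution does not tend to one at all.

Several ingredients are classical. Inscribing a ball into a convex class is the usual way to bound adaptive recovery from below [12, 8]. Adaptively placed chords and tangents approximate a concave function at the rate $n^{-2}$ [17], and the exponent $3/2$ is that of the Gelfand widths of functions with an integrable second derivative [13]. The linearization in Section 4.2 is an instance of Machina's local utility [11]. The main new construction is a fixed market in which the investor's own optimization performs the adaptation. About half of the portfolio weights select interpolation points for the investor's risk profile, and the others report the values at these points.

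The remainder has six sections. Section 2 formulates the problem. Sections 3 and 4 prove the two bounds in (2). Section 5 treats comonotone markets, and Section 6 treats the most conservative solution. Section 7 summarizes the results and their limitations.

## 2 Mixed CVaR-Deviations and Test Markets

### 2.1 Risk Profiles

All random variables (r.v.'s) are bounded and defined on an atomless probability space, and $U$ is uniform on $[0,1]$. The distribution and quantile functions of $X$ are $F_X$ and $q_X$, and

$$\mathrm{CVaR}^\Delta_\beta(X)=EX-\frac1\beta\int_0^\beta q_X(\alpha)\,d\alpha,\qquad 0<\beta<1.$$

Fix $\tau\in(0,1/4]$. Let $\mathcal M$ consist of the measures $\mathcal D=\int\mathrm{CVaR}^\Delta_\beta\,d\lambda(\beta)$, where $\lambda$ is a probability measure on $[\tau,1-\tau]$. The *profile* of $\mathcal D$ is

$$g(\alpha)=\int\big(\min\{\alpha/\beta,1\}-\alpha\big)\,d\lambda(\beta),\qquad\alpha\in\mathbb R.$$

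Integrating the corresponding identities for a single CVaR-deviation gives (cf. [5, Section 2.2])

$$\mathcal D(X)=\int_{\mathbb R}g(F_X(t))\,dt=-\int_0^1g'(\alpha)q_X(\alpha)\,d\alpha. \tag{3}$$

The following standard facts will be used.

- **(G1)** A profile is concave on $\mathbb R$ and positive on $(0,1)$. It equals $p\alpha$ for $\alpha\le\tau$, where $0<p\le1/\tau-1$, and it equals $1-\alpha$ for $\alpha\ge1-\tau$.
- **(G2)** Every nonzero concave function that vanishes at $0$ and $1$ and is affine on $(-\infty,\tau]$ and $[1-\tau,\infty)$ is a positive multiple of a profile. (Take $d\lambda(\beta)$ proportional to $-\beta\,dg'(\beta)$.)
- **(G3)** Profiles are $1/\tau$-Lipschitz and form a compact set under locally uniform convergence. By (3), $|\mathcal D(X)-\mathcal D(Y)|\le E|X-Y|/\tau$.
- **(G4)** Each $\mathcal D\in\mathcal M$ is convex, positively homogeneous, invariant under addition of constants, positive on nonconstant r.v.'s, and additive on comonotone r.v.'s.

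Scaling $\mathcal D$ does not change the solutions of (1), so positive multiples will be identified with members of $\mathcal M$ when convenient.

### 2.2 Problem Formulation

A *market with $n$ risky assets* consists of a target $\pi$ and a set

$$\mathcal V=\Big\{r_0+\sum_{j=1}^nx_j(r_j-r_0)\;\Big|\;x\in K\Big\},$$

where $r_0$ is a constant, $r_1,\dots,r_n$ are r.v.'s, and $K\subseteq\mathbb R^n$ is convex. It is required that (1) have a solution for each $\mathcal D\in\mathcal M$. The market is *unconstrained* if $K=\mathbb R^n$, and *comonotone* if all elements of $\mathcal V$ are pairwise comonotone.

For comonotone nonconstant $Y_1,Y_2$, the market $\mathcal W(Y_1,Y_2)$ is obtained by shifting both r.v.'s to have mean $\pi>r_0$ and taking their convex hull with $r_0$. Its feasible returns form the segment between the two shifted r.v.'s, and every $\mathcal D\in\mathcal M$ is affine on this segment.

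**Definition 1** (loss). *The loss $\rho(\mathcal D,\widehat{\mathcal D})$ from using a deviation measure $\widehat{\mathcal D}$ in place of $\mathcal D\in\mathcal M$ is the supremum of $\mathcal D(\widehat X)/\mathcal D(X)$. The supremum is over all markets and all solutions $X$ and $\widehat X$ of (1) for $\mathcal D$ and $\widehat{\mathcal D}$, respectively, with $\mathcal D(X)>0$.*

**Proposition 1** *If $\mathcal D,\widehat{\mathcal D}\in\mathcal M$ have profiles $g,\hat g$, then*

$$\rho(\mathcal D,\widehat{\mathcal D})=\max_{[\tau,1-\tau]}\frac g{\hat g}\;\Big/\min_{[\tau,1-\tau]}\frac g{\hat g}. \tag{4}$$

**Proof** Let the maximum $C$ and the minimum $c$ be attained at $\alpha_1$ and $\alpha_2$. By (G1) and (3), $c\widehat{\mathcal D}\le\mathcal D\le C\widehat{\mathcal D}$. Hence $\mathcal D(\widehat X)\le C\widehat{\mathcal D}(\widehat X)\le C\widehat{\mathcal D}(X)\le(C/c)\mathcal D(X)$.

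Conversely, let $Y_i=\mathbf 1_{\{U>\alpha_i\}}/\hat g(\alpha_i)$. Every feasible return in $\mathcal W(Y_1,Y_2)$ is optimal for $\widehat{\mathcal D}$, while $\mathcal D(Y_1)=C$ and $\mathcal D(Y_2)=c$. □

Thus, $\ln\rho$ is Hilbert's projective metric on profiles. It is symmetric, is unchanged by scaling, and satisfies the triangle inequality.

**Problem I** *Find a market with at most $n$ risky assets that minimizes*

$$R(\mathcal V)=\sup_{X^*}\ \inf_{\widehat{\mathcal D}\in\mathcal M}\ \sup\big\{\rho(\mathcal D,\widehat{\mathcal D})\;\big|\;\mathcal D\in\mathcal M,\ X^*\text{ solves (1) for }\mathcal D\big\},$$

*where $X^*$ ranges over the returns that are optimal in $\mathcal V$ for some member of $\mathcal M$.*

The infimum in Problem I is denoted by $R_n$, and the infimum over comonotone markets by $R_n^{\rm c}$.

## 3 Lower Bound

The lower bound rests on a grid of levels on which concavity takes a simple form. For an integer $N\ge1$, put $\varphi=A/N$ and

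$$\sigma_i=\cosh(i\varphi)+\cosh((N-i)\varphi),\qquad a_i=\frac{\cosh(i\varphi)}{\sigma_i},\qquad i=0,\dots,N.$$

Then $\tau=a_0<\dots<a_N=1-\tau$. For $w\in\mathbb R^{N+1}$, let $g_w$ be the piecewise linear function through $(0,0)$, the points $(a_i,w_i/\sigma_i)$, and $(1,0)$, extended affinely to $\mathbb R$. Through (3), it defines the functional

$$\mathcal D_w=\sum_{i=0}^N\lambda_i(w)\,\mathrm{CVaR}^\Delta_{a_i},$$

where $\lambda_i(w)$ is $a_i$ times the drop in the slope of $g_w$ at $a_i$. In particular, $\lambda_i(w)$ is linear in $w$.

**Proposition 2** *With the conventions $w_{-1}=w_1$ and $w_{N+1}=w_{N-1}$, the function $g_w$ is concave if and only if*

$$(Lw)_i:=2\cosh(\varphi)\,w_i-w_{i-1}-w_{i+1}\ge0,\qquad i=0,\dots,N.$$

*In particular, $\mathcal D_w\in\mathcal M$, up to scaling, for every $w\in[1,\cosh\varphi]^{N+1}$.*

**Proof** Write $\gamma=\cosh\varphi$. For $0<i<N$,

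$$\sigma_{i-1}+\sigma_{i+1}=2\gamma\sigma_i,\qquad\sigma_{i-1}a_{i-1}+\sigma_{i+1}a_{i+1}=2\gamma\sigma_ia_i.$$

So $a_i$ is the convex combination of $a_{i\pm1}$ with weights $\sigma_{i\pm1}/(2\gamma\sigma_i)$. The chord of $g_w$ between $a_{i-1}$ and $a_{i+1}$ has the value $(w_{i-1}+w_{i+1})/(2\gamma\sigma_i)$ at $a_i$, which gives the condition at $a_i$.

Concavity at $a_0$ means $g_w(a_0)/a_0\ge g_w(a_1)/a_1$, that is, $w_0\ge w_1/\gamma$. The point $a_N$ is symmetric. The last statement follows from (G2). □

An *adaptive test of size $n$* presents finitely many markets, each chosen in view of the investor's earlier portfolios. If the $j$th market has $n_j\ge1$ risky assets, it is required that $\sum_j(n_j-1)\le n-1$. This includes one market with $n$ risky assets, and any sequence with $n$ risky assets in total.

**Proposition 3** *For every adaptive test of size $n\ge1$, there are $\mathcal D_+,\mathcal D_-\in\mathcal M$ and a sequence of choices, optimal for both, such that*

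$$\rho(\mathcal D_+,\mathcal D_-)=\cosh^2(A/n).$$

*Every estimate in $\mathcal M$ has loss at least $\cosh(A/n)$ for one of these investors. In particular, $R_n\ge\cosh(A/n)$.*

**Proof** Take $N=n$ and $\gamma=\cosh(A/n)$. Run the test with the investor $\mathcal D_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Consider the $j$th market, with assets $r_l$, chosen weights $x^*\in\mathbb R^{n_j}$, and chosen return $X^*$. If $X^*$ is constant, it is optimal for every investor, and we put $E_j=\mathbb R^{n+1}$.

Suppose that $X^*$ is nonconstant. The functions $f_i(x)=\mathrm{CVaR}^\Delta_{a_i}(\sum_lx_lr_l)$ are finite, convex, and positively homogeneous. By the subdifferential sum rule and the optimality condition on a convex set [15, Theorems 23.8 and 27.4], there are $v_i\in\partial f_i(x^*)$ such that $v=\sum_i\lambda_i(\mathbf 1)v_i$ satisfies

$$v\cdot(x-x^*)\ge0\quad\text{for all feasible }x.$$

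Homogeneity gives $v_i\cdot x^*=f_i(x^*)$, so $v\cdot x^*>0$. Define

$$E_j=\Big\{w\in\mathbb R^{n+1}\;\Big|\;\sum_i\lambda_i(w)v_i\in\mathbb Rv\Big\}.$$

This subspace contains $\mathbf 1$ and has codimension at most $n_j-1$.

If $w\in E_j\cap[1,\gamma]^{n+1}$, then all $\lambda_i(w)\ge0$, so $\sum_i\lambda_i(w)v_i=cv$ is a subgradient of the objective $\mathcal D_w$ at $x^*$. Here $c>0$, because $c\,v\cdot x^*=\mathcal D_w(X^*)>0$. Hence $X^*$ is optimal for $\mathcal D_w$.

The intersection of all $E_j$ has dimension at least two and contains $\mathbf 1$. It therefore contains a vector $w$ with $\min_iw_i=1$ and $\max_iw_i=\gamma$, and also $w'=(1+\gamma)\mathbf 1-w$. All recorded choices are optimal for both $\mathcal D_+=\mathcal D_w$ and $\mathcal D_-=\mathcal D_{w'}$. The ratio $g_w/g_{w'}$ has maximum $\gamma$ and minimum $1/\gamma$, so (4) gives $\rho(\mathcal D_+,\mathcal D_-)=\gamma^2$. The triangle inequality completes the proof. □

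**Remark 1** The bound does not depend on tie-breaking. In each market of the test, all measures $t\mathcal D_++(1-t)\mathcal D_-$ with $0<t<1$ have the same set of solutions, namely the common solutions of $\mathcal D_+$ and $\mathcal D_-$. One can take $t$ close to $0$ and to $1$.

**Remark 2** A bound of the same order holds for any rule that selects portfolios in new markets, whether or not it uses an estimate from $\mathcal M$. Choose $i,l$ with $w_i=1$ and $w_l=\gamma$, and consider $\mathcal W(\sigma_i\mathbf 1_{\{U>a_i\}},\sigma_l\mathbf 1_{\{U>a_l\}})$. Both investors have optimal value $1$, while $\mathcal D_++\mathcal D_-=1+\gamma$ on the feasible segment. Any portfolio is thus suboptimal for one of them by a factor of at least $(1+\gamma)/2=\cosh^2(A/(2n))$.

## 4 A Nearly Optimal Test Market

Throughout this section, $k\ge1$ is fixed and $g$ is normalized as in (G1). The symbol $\partial$ denotes the superdifferential.

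### 4.1 Knots of a Risk Profile

For $i=0,\dots,k$, put $t_i=-B/2+iB/k$ and $s_i=\sinh^2t_i$. For $0<\alpha<1$, put

$$\kappa_i(\alpha)=\begin{cases}s_i/(1-\alpha),&t_i\le0,\\-s_i/\alpha,&t_i>0.\end{cases}$$

Each $\kappa_i$ is nondecreasing, and $\kappa_i>\kappa_{i+1}$ pointwise.

**Definition 2** (knots). *A point $\alpha\in(0,1)$ is an $i$th knot of $g$ if $\kappa_i(\alpha)g(\alpha)\in\partial g(\alpha)$.*

Since $s_0=s_k=1/\tau-1$, we have $\kappa_0(\tau)=1/\tau$ and $\kappa_k(1-\tau)=-1/\tau$. By (G1), $\alpha_0=\tau$ is a $0$th knot and $\alpha_k=1-\tau$ is a $k$th knot of every profile.

**Proposition 4** *Let $\alpha_i$ be an $i$th knot of $g$ for $0<i<k$. Then $\alpha_0\le\alpha_1\le\dots\le\alpha_k$. The piecewise linear interpolant $\hat g$ of $g$ at $0,\alpha_0,\dots,\alpha_k,1$ is a profile, and*

$$\hat g\le g\le\cosh^2\Big(\frac B{2k}\Big)\,\hat g\quad\text{on }[0,1].$$

**Proof** The number $\kappa_i(\alpha_i)$ is a supergradient of the concave function $\ln g$ at $\alpha_i$. If $\alpha_{i+1}<\alpha_i$, then $\kappa_{i+1}(\alpha_{i+1})\ge\kappa_i(\alpha_i)\ge\kappa_i(\alpha_{i+1})$, which is impossible. So the knots are ordered. The interpolant is concave, lies below $g$, and equals $g$ outside $[\tau,1-\tau]$.

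Consider consecutive knots $a=\alpha_i<b=\alpha_{i+1}$. The lines

$$\ell_a(y)=g(a)\big(1+\kappa_i(a)(y-a)\big),\qquad\ell_b(y)=g(b)\big(1+\kappa_{i+1}(b)(y-b)\big)$$

lie above $g$. Hence $u=\ell_a(b)/g(b)-1$ and $v=\ell_b(a)/g(a)-1$ are nonnegative. For $y=(1-m)a+mb$ with $m\in[0,1]$, put $\theta=mg(b)/\hat g(y)\in[0,1]$. Then $\ell_a(y)/\hat g(y)=1+\theta u$ and $\ell_b(y)/\hat g(y)=1+(1-\theta)v$. Therefore

$$\frac{g(y)}{\hat g(y)}\le1+\min\{\theta u,(1-\theta)v\}\le1+\frac{\sqrt{uv}}2\le\frac{1+\sqrt P}2,$$

where

$$P=(1+u)(1+v)=\big(1+\kappa_i(a)(b-a)\big)\big(1-\kappa_{i+1}(b)(b-a)\big).$$

It remains to show that $P\le\cosh^2(t_{i+1}-t_i)=\cosh^2(B/k)$. Write $c_i=1+s_i=\cosh^2t_i$. If $t_{i+1}\le0$, put $q=(1-b)/(1-a)$. The inequality of arithmetic and geometric means gives

$$P=(c_i-s_iq)(c_{i+1}-s_{i+1}/q)\le\big(\sqrt{c_ic_{i+1}}-\sqrt{s_is_{i+1}}\big)^2=\cosh^2(t_{i+1}-t_i).$$

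The case $t_i\ge0$ follows by the reflection $\alpha\mapsto1-\alpha$. Finally, if $t_i<0<t_{i+1}$, then $b-a\le\min\{1-a,b\}$ gives $P\le c_ic_{i+1}\le\cosh^2(t_{i+1}-t_i)$. □

### 4.2 Rare Events

Against a uniformly distributed background return, the investor evaluates payoffs on a rare event almost as an expected utility maximizer whose utility function is $g$.

**Proposition 5** *Let $F_X=(1-\eta)F_U+\eta F_Y$, where $0<\eta\le\tau$. Then every $\mathcal D\in\mathcal M$ satisfies*

$$\big|\mathcal D(X)-(1+\eta)Eg(U)+\eta Eg(Y)\big|\le2\eta^2/\tau.$$

**Proof** Put $h=F_Y-F_U$, so that $|h|\le1$, and let

$$e(t)=g\big(F_U(t)+\eta h(t)\big)-g(F_U(t))-\eta h(t)g'(t).$$

By (G1), $e(t)=0$ for $t\notin[0,1]$. For almost every $t\in[0,1]$, concavity gives $|e(t)|\le\eta\,(g'(t-\eta)-g'(t+\eta))$. Hence $\int|e|\le2\eta^2(p+1)\le2\eta^2/\tau$. The claim now follows from (3), since $\mathcal D(U)=Eg(U)$ and $\int hg'=Eg(U)-Eg(Y)$. □

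The next step is an expected utility problem whose solution reports the knots and the values of $g$ at them. For $0<i<k$ and $x\in\mathbb R$, define

$$\Phi_i(x)=\begin{cases}g(x)+s_i\Big[g(1-\tau(1-x))+\displaystyle\int_\tau^1g(1-y(1-x))\frac{dy}y\Big],&t_i\le0,\\[2ex] g(x)+s_i\Big[g(\tau x)+\displaystyle\int_\tau^1g(yx)\frac{dy}y\Big],&t_i>0.\end{cases}$$

These functions are concave on $\mathbb R$. For $0<x<1$, property (G1) shows that the first term in each bracket equals the missing integral over $(0,\tau)$. The brackets therefore equal $\int_x^1g(y)(1-y)^{-1}dy$ and $\int_0^xg(y)y^{-1}dy$, respectively. In both cases,

$$\partial\Phi_i(x)=\partial g(x)-\kappa_i(x)g(x),\qquad0<x<1.$$

The derivative is positive on $(0,\tau)$, where $\kappa_i<1/\tau$, and negative on $(1-\tau,1)$, where $\kappa_i>-1/\tau$. So every maximizer of $\Phi_i$ lies in $[\tau,1-\tau]$ and is an $i$th knot.

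For $\delta\in(0,1)$ and $\xi=(x,z)\in\mathbb R^{k-1}\times\mathbb R^k$, with the convention $x_k=1$, define

$$\Psi_\delta(\xi;g)=\sum_{i=1}^{k-1}\Phi_i(x_i)+\delta\sum_{i=1}^k\int_0^1g(yx_i-\delta z_i)\,dy+\delta^2\sum_{i=1}^k\int_{-1}^1g(y+z_i)\,dy. \tag{5}$$

Let $\Gamma=[0,1]^{k-1}\times[-\tau,1+\tau]^k$.

**Proposition 6** *Let $\delta_m\to0$, and let profiles $g_m$ converge to $g$. Let $f_m$ be finite concave functions on $\mathbb R^{2k-1}$ with*

$$\sup_\Gamma|f_m-\Psi_{\delta_m}(\cdot\,;g_m)|=O(\delta_m^3).$$

*Then every sequence of maximizers of $f_m$ is bounded. At each of its limit points $(x,z)$, the coordinate $x_i$ is an $i$th knot of $g$ for $0<i<k$, and*

$$z_i=\frac{p-g(x_i)/x_i}{p+1},\qquad i=1,\dots,k. \tag{6}$$

**Proof** First let $(x^m,z^m)$ maximize $f_m$ over $\Gamma$, and pass to a subsequence converging to $(x,z)$. On $\Gamma$, the functions $f_m$ converge uniformly to the first sum in (5). Hence $x_i$ maximizes $\Phi_i$, so it is an $i$th knot and lies in $[\tau,1-\tau]$ for $0<i<k$.

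By (G3) and $g_m(0)=0$, uniformly in $\zeta\in[-\tau,1+\tau]$,

$$\frac1{\delta_m}\int_0^1\big[g_m(yx_i^m-\delta_m\zeta)-g_m(yx_i^m)\big]dy=\frac1{\delta_mx_i^m}\Big[\int_{-\delta_m\zeta}^0g_m-\int_{x_i^m-\delta_m\zeta}^{x_i^m}g_m\Big]\longrightarrow-\zeta\,\frac{g(x_i)}{x_i}.$$

Consequently, the functions $\delta_m^{-2}[f_m(x^m,\cdot)-f_m(x^m,0)]$ converge uniformly on $[-\tau,1+\tau]^k$. They are maximized at $z^m$, so $z_i$ maximizes

$$\zeta\mapsto-\zeta\,\frac{g(x_i)}{x_i}+\int_{-1}^1g(y+\zeta)\,dy$$

on $[-\tau,1+\tau]$. By (G1), the derivative of this function is $-g(x_i)/x_i-\zeta-p(\zeta-1)$. Its unique zero is (6), which lies in $[0,1)$ because $0\le g(x_i)/x_i\le p$.

All such limit points are interior to $\Gamma$. Hence, for large $m$, no maximizer of $f_m$ over $\Gamma$ lies on the boundary. By concavity, the maximizers over $\Gamma$ are then global. The set of global maximizers is convex and avoids the boundary of $\Gamma$, so it contains no other points. □

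The weights thus encode the data required in Proposition 4. Since $g(1)=0$, formula (6) gives

$$g(\tau)=\frac{\tau z_k}{1-z_k},\qquad g(x_i)=x_i\,\frac{z_k-z_i}{1-z_k},\qquad g(1-\tau)=\tau. \tag{7}$$

### 4.3 Constructing the Market

**Proposition 7** *For every $k\ge1$ and $\epsilon>0$, there is an unconstrained arbitrage-free market with $2k$ risky assets and finitely many equiprobable scenarios such that*

$$R(\mathcal V)\le\cosh^2\Big(\frac B{2k}\Big)+\epsilon.$$

**Proof** *Payoffs.* Each term in (5) evaluates $g$ at an affine function of $\xi$ and has a nonnegative weight. Hence

$$\Psi_\delta(\xi;g)=\int g(c+b\cdot\xi)\,d\nu_\delta(c,b)$$

for a positive measure $\nu_\delta$ on $\mathbb R\times\mathbb R^{2k-1}$ that does not depend on $g$. Its support and its total mass $|\nu_\delta|$ are bounded uniformly in $\delta$.

Take $\delta$ so small that $\eta=\delta^3|\nu_\delta|\le\tau$. Let the random vector $(Z_0,Z)$ have the law

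$$(1-\eta)\operatorname{Law}(U,0)+\delta^3\nu_\delta.$$

Proposition 5 gives, uniformly in $\mathcal D\in\mathcal M$ and $\xi\in\Gamma$,

$$\delta^{-3}\big[(1+\eta)Eg(U)-\mathcal D(Z_0+\xi\cdot Z)\big]=\Psi_\delta(\xi;g)+O(\delta^3). \tag{8}$$

The r.v.'s $1,Z_0,Z_1,\dots,Z_{2k-1}$ are linearly independent. Indeed, in a vanishing linear combination, the component $\operatorname{Law}(U,0)$ forces the coefficients of $1$ and $Z_0$ to vanish. The terms $g(x_i)$ and $g(y+z_i)$ in (5) show that $Z$ equals each coordinate vector with positive probability, so the remaining coefficients vanish too.

Now replace $(Z_0,Z)$ by a vector with finitely many equiprobable scenarios. Choose it within $\delta^6$ in $\mathcal L^1$, and close enough to preserve linear independence. By (G3), (8) remains valid.

*Assets.* For $\mu>0$, let the $2k$ excess returns be $Z_0-EZ_0+\mu$ and $Z_j-EZ_j$, $j\ge1$. Let $\pi=r_0+\mu$, and call the resulting unconstrained market $\mathcal V_\delta$.

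Let $Z^\perp\ne0$ be the residual of $Z_0$ after orthogonal projection onto the span of $1,Z_1,\dots,Z_{2k-1}$. The r.v. $Q=1-\mu Z^\perp/E[(Z^\perp)^2]$ has mean one and is orthogonal to every excess return. For small $\mu$ it is positive, so the market is arbitrage-free.

By linear independence and (G4), the objective in (1) is coercive in the weights, so a solution exists. The mean constraint requires the first weight to be at least one, and homogeneity forces it to equal one at an optimum. The other optimal weights $\xi$ are therefore exactly the maximizers of the left-hand side of (8), which is concave in $\xi$.

*Loss.* Put $\gamma=\cosh^2(B/(2k))$, and suppose that $R(\mathcal V_{\delta_m})>\gamma+\epsilon$ along a sequence $\delta_m\to0$. Then there are optimal weights $\xi^m$ such that every estimate has loss above $\gamma+\epsilon$ for some investor holding $\xi^m$.

By (G3) and Proposition 6, along a subsequence $\xi^m\to(x,z)$, where $x$ lists knots of some profile and (7) holds for that profile. Let $\hat g$ be its interpolant at these knots. By (7), $\hat g$ depends only on $(x,z)$.

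Choose profiles $g_m$ for which $\xi^m$ is optimal and the estimate $\hat g$ has loss above $\gamma+\epsilon$. Along a further subsequence, $g_m\to g$. By Proposition 6 and (7), the $x_i$ are knots of $g$, and $\hat g$ is also the interpolant of $g$. By Proposition 4, the right-hand side of (4) is at most $\gamma$. This contradicts the continuity of (4) in $g$. □

Propositions 3 and 7 prove (2). In particular, the least number $n(\epsilon)$ of risky assets for which some market has $R(\mathcal V)\le1+\epsilon$ satisfies

$$\frac A{\operatorname{arccosh}(1+\epsilon)}\le n(\epsilon)\le\frac B{\operatorname{arcsinh}\sqrt\epsilon}+2. \tag{9}$$

As $\epsilon\to0$, the ratio of these bounds tends to $\sqrt2\,B/A\le\sqrt2\,(1+1/A)$.

**Remark 3** No special estimate is needed to attain the optimal order. By the triangle inequality, any $\widehat{\mathcal D}\in\mathcal M$ that makes the observed portfolio optimal has loss at most $R(\mathcal V)^2$.

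**Example 1** *For levels between 1% and 99%, a guarantee of at most 1% excess deviation requires at least 38 risky assets, and 60 suffice.*

**Detail.** Here $A\approx5.288$ and $B\approx5.986$, so $\cosh(A/37)>1.01>\cosh^2(B/60)$. □

## 5 Comonotone Markets

In the market of Section 4, the ranking of the scenarios changes with the portfolio. This section shows that the rate $n^{-2}$ cannot be attained otherwise.

The first proposition is a form of a known width estimate; see [13, Chapter VII]. A proof is included to ensure that only point values are used. It relies on the polynomial matrices of DeVore [2].

**Proposition 8** *Let $m=2^d$, $d\ge1$. There are at most $6m$ linear functionals, each a finite combination of point values on $[0,1]$, with the following property. If they all vanish at a Lipschitz function $e$, then*

$$\max|e|\le20\,m^{-3/2}\operatorname{TV}(e'),$$

*where $\operatorname{TV}$ denotes total variation.*

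**Proof** Assume $\operatorname{TV}(e')\le1$. For the $j$th dyadic interval of length $2^{-l}$, let $c_{lj}$ be the value of $e$ at the midpoint minus the average of its values at the endpoints. Then $\sum_j|c_{lj}|\le2^{-l}$.

The first $m+1$ functionals are the values $e(j/m)$. When they vanish, the Faber–Schauder expansion gives $\max|e|\le\sum_{l\ge d}\max_j|c_{lj}|$. The levels $l\ge3d/2$ contribute at most $2m^{-3/2}$.

For $l=d+i$ with $0\le i<d/2$, let $q=2^{\lceil(d-i)/2\rceil}$. Since $q^6\ge2^l$, the indices $j$ can be labeled by distinct polynomials $P_j$ of degree at most five over the field $\mathbb F_q$. Add the $q^2$ functionals

$$\sum_{j:\,P_j(a)=b}c_{lj},\qquad a,b\in\mathbb F_q.$$

Fix $j$ and sum those with $b=P_j(a)$. The coefficient $c_{lj}$ occurs $q$ times, and every other coefficient occurs at most five times. Hence $|c_{lj}|\le5\cdot2^{-l}/q\le5m^{-3/2}2^{-i/2}$. Summing over $i$ proves the estimate. At most $\sum_i2^{d-i+1}\le4m$ functionals were added. □

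**Proposition 9** *There are absolute constants $c,C>0$ such that, for all $\tau\in(0,1/4]$ and $n\ge CA$,*

$$c\,(A/n)^{3/2}\le R_n^{\rm c}-1\le C\,(A/n)^{3/2}.$$

**Proof** *Lower bound.* Let $\mathcal V$ be comonotone with at most $n$ risky assets. Use the grid of Section 3 with $N=2n$. We may assume $N\ge16$ and $\varphi\le1$.

Any $n+1$ elements $X_j$ of $\mathcal V$ satisfy a nontrivial relation $\sum_jb_jX_j=\text{const}$. Moving the terms with negative coefficients to the other side and using (G4) gives $\sum_jb_j\mathcal D(X_j)=0$ for all $\mathcal D\in\mathcal M$. So the linear functionals $w\mapsto\mathcal D_w(X)$, $X\in\mathcal V$, span a space of dimension at most $n$. Their common kernel $E\subseteq\mathbb R^{2n+1}$ has dimension at least $n+1$.

The orthogonal projection onto $E$ has trace at least $n+1$, so some diagonal entry, say the $j$th, is at least $1/2$. Dividing the $j$th column by this entry gives $e\in E$ with $e_j=1$ and $\|e\|_2^2\le2$. Some other coordinate then satisfies $|e_{j'}|\le N^{-1/2}\le1/4$.

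Put $u_i=|(Le)_i|$. The Euclidean norm of $(u_0,\dots,u_N)$ is bounded by an absolute constant. Extend $u$ to an even $2N$-periodic sequence and define

$$h_i=\frac1{2\sinh\varphi}\sum_{l\in\mathbb Z}\exp(-\varphi|i-l|)\,u_l.$$

Then $h$ is nonnegative, even, and $2N$-periodic, and $Lh=u$. The Cauchy–Schwarz inequality, applied over successive periods, gives

$$h_i\le\frac{\sqrt2\,\|(u_0,\dots,u_N)\|_2}{\sinh\varphi\;\big(1-\exp(-2A)\big)\sqrt{1-\exp(-2\varphi)}}\le C_1\varphi^{-3/2}$$

with an absolute constant $C_1\ge4$.

Let $\theta=\varphi^{3/2}/C_1$ and $w=\mathbf 1+\theta h\in[1,2]^{N+1}$. The vectors $w\pm\theta e$ are positive, and $L(w\pm\theta e)\ge0$. By Proposition 2, they define two investors in $\mathcal M$, up to scaling. Since $e\in E$, these investors agree on all of $\mathcal V$.

At $a_i$, the ratio of their scaled profiles is $(1+y_i)/(1-y_i)$, where $y_i=\theta e_i/w_i$. Since $y_j\ge\theta/2$ and $y_{j'}\le\theta/4$, formula (4) gives $\ln\rho\ge\theta/2$ for this pair. Thus $R(\mathcal V)\ge\exp(\theta/4)$, which proves the lower bound.

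*Upper bound.* Cover $[\tau,1-\tau]$ by intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. At most $3A$ intervals are needed. Concavity gives $|g'(\alpha)|\le g(\alpha)/\min\{\alpha,1-\alpha\}$. Hence, on each such interval $I$,

$$\max_Ig\le2\min_Ig,\qquad|I|\operatorname{TV}(g';I)\le4\min_Ig.$$

Rescale the functionals of Proposition 8 to each interval, and denote them by $f_1,\dots,f_J$, where $J\le18Am$. If two scaled profiles $g_1,g_2$ agree on all $f_j$, then they agree at the endpoints of each $I$. So $|I|\operatorname{TV}(g_1'-g_2';I)\le16\min_Ig_1$, and

$$|g_1-g_2|\le320\,m^{-3/2}g_1\quad\text{on }[\tau,1-\tau]. \tag{10}$$

Let $\Lambda\subset(0,1)$ be the finite set of points used, and put $S(g)=\sum_{\alpha\in\Lambda}g(\alpha)$. Scale each $f_j$ to have coefficients in $[-1,1]$, and add $f_{J+1}=0$ and $f_{J+2}=S$. Then

$$2S(g)+f_j(g)=\sum_{\alpha\in\Lambda}b_{j\alpha}g(\alpha)=\mathcal D(Y_j),\qquad Y_j=\sum_{\alpha\in\Lambda}b_{j\alpha}\mathbf 1_{\{U>\alpha\}},$$

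with all $b_{j\alpha}>0$.

Shift each $Y_j$ to have mean $\pi>r_0$. Fix a closed Euclidean ball of the hyperplane $\sum_jx_j=1$ that has positive radius and lies in the positive orthant. Let $\mathcal V$ be the convex hull of $r_0$ and the returns $\sum_jx_jY_j$ with $x$ in this ball. This market is comonotone, and (1) amounts to minimizing $\sum_jx_jf_j(g)$ over the ball.

The vector $(f_j(g))_j$ is nonconstant, so the minimizer is unique. It determines this vector up to a positive factor and an additive constant, and $f_{J+1}=0$ removes the constant. Hence two investors with a common optimal portfolio satisfy (10) after scaling. Take the largest $m=2^d$ with $18Am+2\le n$ and apply (4). □

## 6 The Most Conservative Solution

Let $X^*$ be an observed nonconstant return. Up to scaling, the conservative solution of [5, Proposition 6] is

$$\mathcal D^*(X)=\sup_{\alpha\in\Lambda}\frac{\mathrm{CVaR}^\Delta_\alpha(X)}{\mathrm{CVaR}^\Delta_\alpha(X^*)} \tag{11}$$

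with $\Lambda=[0,1]$. Here the levels $0$ and $1$ stand for $EX-\inf X$ and $\sup X-EX$. This measure is finite on bounded r.v.'s [5, Remark 1]. The next result allows any $\Lambda$, including $[\tau,1-\tau]$.

**Proposition 10** *There is $\mathcal D_0\in\mathcal M$ such that, for every nonconstant $X^*$ and every nonempty $\Lambda\subseteq[0,1]$, the measure (11) satisfies*

$$\rho(\mathcal D_0,\mathcal D^*)\ge1+\tfrac12\ln(1/\tau-1).$$

**Proof** Let $\mathcal D_0$ have the scaled profile $g_0$ that equals $\sqrt{\alpha(1-\alpha)}$ on $[\tau,1-\tau]$. Put

$$Y=-g_0'(U),\qquad Y_\beta=\mathbf 1_{\{U>\beta\}}/g_0(\beta),\quad\beta\in[\tau,1-\tau].$$

These r.v.'s are comonotone. By (3), $\mathcal D_0(Y_\beta)=1$ and

$$\mathcal D_0(Y)=\int_0^1(g_0')^2=2(1-\tau)+\int_\tau^{1-\tau}\Big(\frac1{4\alpha(1-\alpha)}-1\Big)d\alpha=1+\tfrac12\ln(1/\tau-1).$$

For $0<\alpha<1$, we have $\alpha\,\mathrm{CVaR}^\Delta_\alpha(Y)=g_0(\alpha)$. The function $\alpha\mapsto\alpha\,\mathrm{CVaR}^\Delta_\alpha(Y_\beta)$ is piecewise linear through $(0,0)$, $(\beta,g_0(\beta))$, and $(1,0)$. The pointwise maximum of these functions over $\beta$ is $g_0$. Thus

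$$\mathrm{CVaR}^\Delta_\alpha(Y)=\max_\beta\mathrm{CVaR}^\Delta_\alpha(Y_\beta). \tag{12}$$

Comparing the slopes at the endpoints gives (12) for $\alpha=0$ and $\alpha=1$ as well. Consequently, $\mathcal D^*(Y)=\sup_\beta\mathcal D^*(Y_\beta)$.

Fix $\epsilon\in(0,1)$ and choose $\beta$ with $\mathcal D^*(Y_\beta)>(1-\epsilon^2)\mathcal D^*(Y)$. Up to constants, the feasible returns of $\mathcal W((1-\epsilon)Y,Y_\beta)$ are $X_s=(1-s)(1-\epsilon)Y+sY_\beta$, $0\le s\le1$. By comonotone additivity and (12),

$$\mathcal D^*(X_s)\ge(1-\epsilon+s\epsilon)\,\mathcal D^*(Y_\beta)>(1-\epsilon+s\epsilon-\epsilon^2)\,\mathcal D^*(Y).$$

Since $\mathcal D^*(X_0)=(1-\epsilon)\mathcal D^*(Y)$, every minimizer of $\mathcal D^*$ has $s<\epsilon$. Its true deviation is at least $(1-\epsilon)^2\mathcal D_0(Y)$, whereas $\mathcal D_0(X_1)=1$. Let $\epsilon\to0$. □

For $\tau=0.01$, this bound is about $3.3$ however many assets are observed, whereas Example 1 attains $1.01$ with 60 assets.

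## 7 Conclusions

For mixed CVaR-deviations with levels in $[\tau,1-\tau]$ and for small $\epsilon$, the order of $\ln(1/\tau)/\sqrt\epsilon$ risky assets is necessary and sufficient for one observed portfolio to guarantee $(1+\epsilon)$-optimal decisions in every other market. By Proposition 3 and (9), adaptive sequences of markets can save at most a factor $\sqrt2\,(1+1/A)$ as $\epsilon\to0$. Comonotone markets require the order of $\ln(1/\tau)\,\epsilon^{-2/3}$ assets. The most conservative solution retains a worst-case loss of order at least $\ln(1/\tau)$ in every market.

The upper bounds assume exact optimization and exact observation of the portfolio. They give no bound on the number of scenarios or on the sensitivity to errors. The exact leading constant in $R_n-1$ is also not determined: (2) confines the limit points of $n^2(R_n-1)$ to the interval $[A^2/2,\,B^2]$.

## References

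[1] Cheng Z., Coache A., Jaimungal S., Eliciting risk aversion with inverse reinforcement learning via interactive questioning. arXiv:2308.08427

[2] DeVore R.A., Deterministic constructions of compressed sensing matrices. Journal of Complexity, Vol. 23, 2007, pp. 918–925

[3] Föllmer H., Schied A., Stochastic Finance, 2nd ed., de Gruyter, 2004

[4] Grechuk B., Palczewski A., Palczewski J., On the solution uniqueness in portfolio optimization and risk analysis. International Journal of Theoretical and Applied Finance, 2024; arXiv:1810.11299

[5] Grechuk B., Zabarankin M., Inverse portfolio problem with mean-deviation model. European Journal of Operational Research, Vol. 234, 2014, pp. 481–490

[6] Grechuk B., Zabarankin M., Inverse portfolio problem with coherent risk measures. European Journal of Operational Research, Vol. 249, 2016, pp. 740–750

[7] Kalinchenko K., Rockafellar R.T., Uryasev S., Calibrating risk preferences with generalized CAPM based on mixed CVaR deviation. Journal of Risk, Vol. 15, No. 1, 2012, pp. 45–70

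[8] Krieg D., Novak E., Ullrich M., On the power of adaption and randomization. arXiv:2406.07108

[9] Li J.Y.-M., Inverse optimization of convex risk functions. Management Science, Vol. 67, 2021; arXiv:1607.07099

[10] Liu Y., Liu Y., Wei Y., A noise-robust elicit-to-optimize framework for distortion riskmetrics via inverse reinforcement learning. arXiv:2607.14373

[11] Machina M.J., "Expected utility" analysis without the independence axiom. Econometrica, Vol. 50, 1982, pp. 277–323

[12] Novak E., Optimal recovery and n-widths for convex classes of functions. Journal of Approximation Theory, Vol. 80, 1995, pp. 390–408

[13] Pinkus A., n-Widths in Approximation Theory, Springer, 1985

[14] Rockafellar R.T., Uryasev S., Conditional value-at-risk for general loss distributions. Journal of Banking and Finance, Vol. 26, 2002, pp. 1443–1471

[15] Rockafellar R.T., Convex Analysis, Princeton University Press, 1970

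[16] Rockafellar R.T., Uryasev S., Zabarankin M., Generalized deviations in risk analysis. Finance and Stochastics, Vol. 10, 2006, pp. 51–74
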